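# Identifying the Switching Rate in One Pass: Memory Bounds for Many Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to learn the switching rate of `Fixed-Share`, for $n$ experts and $T$ outcomes, is to run the algorithm at $O(\sqrt T)$ discretised rates. This stores $O(n\sqrt T)$ weights. We ask how much memory a one-pass algorithm needs to report, to within one nat, the best rate, the loss of that rate, or the loss of the Bayesian mixture over all rates.

For known $T$ and $n\ge T^{2/3}\ln^2T$, the answer for each task is $nT^{1/3}$ bits, up to factors polylogarithmic in $nT$. The lower bound covers all randomised algorithms, and a pruned discretisation attains it. For every $n\ge3$ we prove a lower bound of $\Omega(nT^{1/4}/\sqrt{\log T})$ bits. If $T$ is unknown and $n\ge3$, then $\Omega(nt)$ bits are needed at every even time $t$, so storing all the data is optimal up to a logarithmic factor. These lower bounds do not apply to predictors that only need small regret.

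## 1 Introduction

Outcomes $x_1,x_2,\ldots,x_T$ are revealed one at a time. Before each outcome, each of $n$ experts announces a distribution for it, and predictions are scored by logarithmic loss. When different experts do well in different periods, they can be combined by the `Fixed-Share` algorithm of Herbster and Warmuth [1998]. It models the best expert as a Markov chain that changes state with probability $\alpha$, the *switching rate*, and it keeps one weight per expert.

The best rate is only known in hindsight. Methods that learn it from the data keep many weights per expert, and we ask how many are necessary. Three lines of work form the background.

**Exact Mixture** The Switching Method [Volf and Willems, 1998, Koolen and de Rooij, 2013] averages over all rates. It keeps $O(T)$ weights per expert.

**Discretised Mixture** `Learn-`$\alpha$ [Monteleoni and Jaakkola, 2003] averages over $O(\sqrt T)$ rates and has regret $\frac12\ln T+O(1)$ with respect to the best rate. De Rooij and van Erven [2009] obtain the same guarantee from an explicit grid. Their algorithm `Refine-Online` works without knowing $T$, has regret $O(\log T)$, and keeps $O(\sqrt t\log t)$ weights per expert at time $t$. One of its aims is to avoid storing old data. To our knowledge, order $\sqrt T$ weights per expert is the best published bound for finding the best rate in one pass.

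**Experts with Little Memory** Srinivas et al. [2022], Peng and Rubinstein [2023] and Braverman et al. [2026] study memory sublinear in $n$, for bounded losses and regret polynomial in $T$. Their results do not concern the tuning of a switching rate.

**The Cube Root** We show that $\sqrt T$ can be replaced by $T^{1/3}$, up to logarithms, whenever $n\ge\sqrt T$. We also show that no algorithm can lower the exponent further when $n\ge T^{2/3}\ln^2T$.

The exponent has a simple informal explanation. At rate $\alpha$, the weight of a typical expert is overwritten within $1/\alpha$ rounds, so it should hold about $1/\alpha$ bits at most. On the other hand, only about $\sqrt{T\alpha}$ rates of order $\alpha$ can be told apart. These two limits meet at $\alpha=T^{-1/3}$. Our main construction is a data sequence that reaches both at once: it writes $\Omega(T^{1/3})$ independent bits into the weight of each of $\Omega(n)$ experts, and later data can retrieve any one of them.

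**Outline** Section 2 defines the problem, explains the pruning, and states the main results. Section 3 constructs the hard data sequences, first for known and then for unknown $T$. The longer proofs are in the appendix.

## 2 Fixed-Share in One Pass

In round $t$, `Fixed-Share` uses only the *row* $p_t=(p_t(1),\ldots,p_t(n))$ of probabilities that the experts gave to $x_t$. Any row in $[0,1]^n$ can occur, even for binary outcomes. We assume that no row is zero.

Write $\tau=T-1$ and $u=u(\alpha)=\alpha/((n-1)(1-\alpha))$. The probability that `Fixed-Share` gives to the data is

$$F(\alpha)=\frac{(1-\alpha)^\tau}{n}Z(u),\qquad Z(u)=\sum_{\xi}u^{s(\xi)}\prod_{t=1}^Tp_t(\xi_t).\tag{1}$$

The sum is over *paths* $\xi\in\{1,\ldots,n\}^T$, and $s(\xi)$ is the number of switches in $\xi$. Thus $F$ is a nonnegative combination of Bernoulli likelihoods $\alpha^s(1-\alpha)^{\tau-s}$. This is the observation behind the lifting lemma of de Rooij and van Erven [2009].

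### 2.1 Three Tasks

Let $F^*=\max_\alpha F(\alpha)$, and let

$$Q=\int_0^1\frac{F(\alpha)\,d\alpha}{\pi\sqrt{\alpha(1-\alpha)}}$$

be the mixture under Jeffreys' prior. We consider three tasks.

* **Rate.** Report an $\alpha$ with $\ln F(\alpha)\ge\ln F^*-1$.
* **Loss.** Report $-\ln F^*$ with error at most 1.
* **Mixture.** Report $-\ln Q$ with error at most 1.

An algorithm reads the rows once, in order. Their entries are floating-point numbers of $O(\log nT)$ bits. The algorithm *uses $B$ bits* if its state between rounds takes at most $2^B$ values. It knows $n$, the current time and, unless we say otherwise, $T$. In the lower bounds it has unlimited computation and free random bits, and it must be correct with probability at least $2/3$ on every input.

### 2.2 Memory Bounds

Put $\beta=\alpha n/(n-1)$ and suppose that $0<\beta\le1$. Starting from $v_1(j)=1/n$, `Fixed-Share` computes

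$$S_t=\sum_jp_t(j)v_t(j),\qquad v_{t+1}(j)=(1-\beta)p_t(j)v_t(j)+\frac\beta nS_t,\tag{2}$$

and $F(\alpha)=S_T$.

Consider a block of $L$ rounds. The *old part* of the weight of expert $j$ at the end of the block is her weight at its start, multiplied by $\prod_t(1-\beta)p_t(j)$ over the block. The rest of her weight can be recomputed from the block's rows and its $L$ numbers $S_t$. The rows are common to all rates, so the main cost of each rate is its old parts. Few of these matter.

**Lemma 1** (Survivor Lemma)**.** *Let $0<\epsilon<1$. For any starting weights and any block of $L$ rounds, the old part exceeds an $\epsilon$ fraction of the final weight for at most $n\ln(1/\epsilon)/(\beta L)$ experts.*

*Proof.* Let $\pi_t(j)=v_{t+1}(j)/S_t$, so that $\sum_j\pi_t(j)=1$. By (2), the fraction in question is $\prod_t\big(1-\beta/(n\pi_t(j))\big)$. If it exceeds $\epsilon$, then $\sum_t1/\pi_t(j)\le n\ln(1/\epsilon)/\beta$. By Cauchy–Schwarz,

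$$\sum_t\pi_t(j)\ge\frac{\beta L^2}{n\ln(1/\epsilon)}.$$

The left-hand sides sum to $L$ over all experts. ☐

Discarding the negligible old parts gives our upper bound. Pruning has been used before to speed up tracking [Hazan and Seshadhri, 2009, György et al., 2012]. There, segment starting times are discarded on a fixed schedule, whereas here the data decide what is kept.

To state the lower bound, write $\tilde T=T/\ln^2T$ and

$$M(n,T)=\min\Big\{T^{1/3},\ \max\big\{\tilde T^{1/4},\,(n\tilde T)^{1/5}\big\}\Big\}.$$

**Theorem 1** (Known Horizon)**.** *Let $n\ge3$ and let $T$ be larger than an absolute constant.*

*(a) One deterministic algorithm solves all three tasks with $O(nT\sqrt T)$ arithmetic operations and*

$$O\big((n+\sqrt T)(T\log T)^{1/3}\log nT\big)$$

*bits, including its working space.*

*(b) Every algorithm for any one of the three tasks uses $\Omega(n\,M(n,T))$ bits.*

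*In particular, for $n\ge T^{2/3}\ln^2T$ each task needs $\Omega(nT^{1/3})$ bits, and $O(nT^{1/3}\log^{4/3}nT)$ bits suffice.*

The pruned weights of part (a) can also be used to predict, with regret $\frac12\ln T+O(1)$ and the same memory. This takes more time, since the stored rows must be replayed in every round.

Without knowledge of $T$, almost nothing can be discarded.

**Theorem 2** (Unknown Horizon)**.** *Let $n\ge3$, and consider an algorithm that is not told $T$ and solves one of the three tasks whenever the data end. For every even $t$, it uses at least $(n-2)t/25$ bits after round $t$. This holds even if the entries of the first $t$ rows are floating-point numbers of $O(\log nt)$ bits.*

So no refinement scheme with the memory of `Refine-Online` can identify the best rate to within one nat at all horizons.

## 3 Storing Bits in the Weights

The weight of an expert is a polynomial in $u$. We construct data that give these polynomials prescribed shapes, together with continuations that test one feature of one polynomial.

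**Preliminaries** We use the standard reduction from the index problem [Kremer et al., 1999]. Suppose a prefix of the data encodes $N$ bits. Suppose also that for each bit there is a continuation, not depending on the encoded bits, after which every correct answer reveals that bit. Take the bits to be independent and uniform. By Fano's inequality, the state after the prefix carries more than $0.08$ bits of information about each of them, even given the algorithm's random bits. By independence, the algorithm uses at least $0.08N$ bits.

A row is *pinned* to $j$ if only its $j$-th entry is nonzero. At a pinned row, $Z$ factorises into an earlier and a later part. After a pinned row we can *force* $m$ switches and then fill up the horizon, using only pinned rows with entry 1. This multiplies $Z$ by $u^m$.

We allow entries above 1. Dividing rows by a fixed large number repairs this, and multiplies $F$ by a known constant. Rounding $r$ rows to $O(\log r)$ significant bits changes $F$ by at most 2%, which the constants below absorb.

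Fix $A=1000$ and $\Delta=10^4$. The letter $C$ denotes absolute constants, and $D$ is the Kullback–Leibler divergence between Bernoulli distributions. Given a reference value $u_0>0$ and an integer $\ell\ge1$, define

$$\lambda=\lambda(\alpha)=u(\alpha)/u_0,\qquad W_k=\lambda^{k\ell}e^{-\Delta k(k+1)/2}\quad(k=0,\ldots,K),$$

where $K$ is even. As $\lambda$ grows, each $W_k$ is the largest in turn.

Some experts will be *recorders*. A *table* assigns to each recorder $j$ the numbers $c_{jk}=1$ for even $k$ and $c_{jk}\in\{A,1/A\}$ for odd $k$. It thus holds $K/2$ bits per recorder. Our aim is to give recorder $j$ a weight close to $\sum_kc_{jk}W_k$.

### 3.1 Writing and Reading

Choose nonnegative vectors $b_0,a_1,b_1,a_2,\ldots$, and use the rows $p_t(j)=b_{t-1}(j)a_t(j)$. Define rescaled weights by $V_0=b_0$ and

$$V_t(j)=b_t(j)\Big(a_t(j)V_{t-1}(j)+u\sum_{i\ne j}a_t(i)V_{t-1}(i)\Big).$$

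If row $t+1$ is pinned to $j$ with entry $b_t(j)$, then the first $t+1$ rows have $Z(u)=V_t(j)$.

**Definition 1** (Move)**.** Fix $\gamma>0$. A *move* has one *source* $\sigma$, a set $\mathcal K$ of *keepers*, and a set $\mathcal T$ of *targets* with coefficients $c_j>0$, all disjoint. It is the pair $(a,b)$ given by

* $a(\sigma)=\gamma$ and $b(\sigma)=0$;
* $a(j)=b(j)=1$ for keepers;
* $b(j)=1/a(j)=c_j/(\gamma u_0)$ for targets;
* $a(j)=b(j)=0$ for all other experts.

A move changes the weights of targets and keepers, respectively, to

$$V'(j)=V(j)+\lambda c_jV(\sigma)+\Big[\frac{\lambda c_j}{\gamma}\sum_{i\in\mathcal K}V(i)+u\sum_{i\in\mathcal T\setminus j}\frac{c_j}{c_i}V(i)\Big],\tag{3}$$

$$V'(j)=V(j)+\Big[u\gamma V(\sigma)+u\sum_{i\in\mathcal K\setminus j}V(i)+u\gamma u_0\sum_{i\in\mathcal T}\frac{V(i)}{c_i}\Big].\tag{4}$$

All other weights become zero. So a move adds multiples of the source to the targets, apart from the bracketed *leaks*.

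To read a bit, we arrange for $F$ to have two peaks whose ratio is set by that bit.

**Lemma 2** (Readout Lemma)**.** *Suppose every path of positive weight has between $s_-$ and $s_+$ switches, where $s_-$ exceeds a suitable absolute constant. Suppose that $I=[0.8s_-/\tau,\,1.2s_+/\tau]$ lies in $[0,\frac12]$, and that on $I$ the function $F$ is within a factor 4 of a finite sum*

$$\sum_qc_qf_q,\qquad f_q(\alpha)=\mu_qe^{-\tau D(s_q/\tau\|\alpha)},$$

*with $\mu_q>0$, $c_q\in[1/A,A]$ and $s_q\in[s_-,s_+]$. Assume that*

1. *$c_0=1$ and $c_1\in\{A,1/A\}$;*
2. *$0.9\le\mu_0/\mu_1\le1.1$ and $\sum_{q\ne0,1}\mu_q\le A^{-3}\mu_1$;*
3. *$s_0<s_1$ and $(s_1-s_0)^2\ge200s_1$.*

*Then $c_1$ can be determined from $\tau,s_0,s_1,\mu_1$ and a correct answer to any one of the three tasks.*

We will apply the lemma to the terms $(1-\alpha)^\tau u^mW_k$. Such a term has the required form, with $s=m+k\ell$; call its maximum its *height* $h_k$. The derivative of $\ln\max_\alpha(1-\alpha)^\tau u^s$ with respect to $s$ is $\ln u(s/\tau)$. Therefore

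$$\ln\frac{h_k}{h_{k-1}}=\int_{m+(k-1)\ell}^{m+k\ell}\ln\lambda(s/\tau)\,ds-\Delta k.\tag{5}$$

### 3.2 Known Horizon

Let $\ell$ be large, and set

$$K=2\lfloor\ell/(4\Delta)\rfloor,\qquad m_0=\ell^2/1000,\qquad u_0=u(m_0/\tau).$$

Two experts, the *drivers*, generate $W_0,\ldots,W_K$ by passing their weight back and forth. Along the way they deposit $d_{jk}W_k$ in each of $H$ other experts $j$, the *registers*. Put $\kappa=\sqrt{Hu_0}$ and $\gamma=1/\kappa$.

**Definition 2** (Sweep)**.** Initially one driver has weight 1, register $j$ has weight $d_{j0}$, and all other weights are zero. There follow $K$ stages of $\ell$ moves each. In every move of stage $k$, the driver with positive weight is the source, and the other driver is a target with coefficient $e^{-\Delta k/\ell}$. In the last move of the stage, each register with $d_{jk}>0$ is also a target, with coefficient $d_{jk}e^{-\Delta k/\ell}$. A register with positive weight is a keeper whenever it is not a target.

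We use two kinds of sweep.

* In the *direct* sweep, the $H=n-2$ registers are the recorders, and $d_{jk}=c_{jk}/H$.
* In the *buffered* sweep, there are $H=K+1$ registers numbered $0,\ldots,K$, and $d_{jk}$ is 1 if $j=k$ and 0 otherwise.

A sweep has order $\ell^2$ moves, each with leaks of order $\kappa$. The next lemma shows that, for any given $\lambda$, the total error is only of order $\kappa\ell\ln\ell$.

**Lemma 3** (Sweep Lemma)**.** *Suppose $\delta=\kappa\ell\ln\ell$ is below a suitable absolute constant. Let $\lambda\in[\frac12,3]$ and $E=\max_kW_k$. Then $\sum_kW_k\le CE$, and after either sweep every register satisfies*

$$\sum_kd_{jk}W_k\le V(j)\le\sum_kd_{jk}(W_k+\varepsilon_k)+\frac{C\delta E}{H},$$

*where $\varepsilon_k\ge0$ and $\sum_k\varepsilon_k\le C\delta E$.*

In the direct sweep, all recorders must retain their contents for order $\ell^2$ rounds. This limits $\ell$ to about $T^{1/4}$. A small group of registers leaks more slowly. We can therefore fill the buffer first, and then copy it to all recorders in only $K+1$ moves. This is what raises the exponent to $1/3$.

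**Lemma 4** (Storage Lemma)**.** *Let $\ell=\lfloor cM(n,T)\rfloor$ for a small enough absolute constant $c>0$, and let $T$ be large. There are at least $n/3$ recorders and a number $\theta>0$ such that, for every table, some sequence of at most $K\ell+K+1$ moves ends with*

$$\frac12\le\frac{V(j)}{\theta\sum_kc_{jk}W_k}\le\frac72$$

*for all recorders $j$ and all $\lambda\in[\frac12,3]$. The last move does not depend on the table.*

To read $c_{ji}$, we pin a row to recorder $j$ and force a number of switches that makes terms $i-1$ and $i$ the two highest. This gives Theorem 1(b).

### 3.3 Unknown Horizon

If the data may continue indefinitely, then extremely small rates can still turn out to be the best. We can take $u_0$ so small that leaks are negligible, and set $\ell=1$. Each recorder then gains one bit every two rounds.

Consecutive terms now differ by a single switch, which is too little for condition 3 of Lemma 2. The continuation therefore first multiplies $Z$ by approximately $1+(u/v)^G$, for suitable $v$ and $G$. This creates two well-separated copies of the stored polynomial. We compare term $i-1$ of the first copy with term $i$ of the second, which gives Theorem 2.

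## 4 Conclusion

For known $T$ and $n\ge T^{2/3}\ln^2T$, identifying the switching rate in one pass takes $T^{1/3}$ bits per expert, up to logarithmic factors. So the memory of the $\sqrt T$-point discretisation can be reduced by a factor of about $T^{1/6}$, and by no larger power of $T$. The same holds for computing the best loss or the loss of the Bayesian mixture to within one nat. Without knowledge of $T$, each of these tasks needs nearly as much memory as the data themselves, already for three experts.

**Future Research** For $n$ well below $T^{2/3}$ our bounds do not match, and we do not know at which $n$ the exponent $1/3$ is first reached. We have not treated two experts or multiple passes. Finally, a predictor with small regret may do much better than $F^*$ on some data, so its loss need not reveal $F^*$ or $Q$. Our lower bounds therefore make no claim about such predictors.

## A Proofs

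**Upper Bound (Theorem 1(a))** Following de Rooij and van Erven [2009], write $\alpha=\sin^2\phi$, so that Jeffreys' prior is uniform on $[0,\pi/2]$. Take $N=\lceil20\sqrt T\rceil$ grid points $\phi_k=(k-\frac12)\pi/(2N)$, with rates $\alpha_k$.

*The grid suffices.* A maximiser $\hat\alpha$ of $F$ satisfies $\ln(F^*/F(\alpha))\le\tau D(\hat\alpha\|\alpha)$ [Monteleoni and Jaakkola, 2003]. This is Jensen's inequality, because the posterior expected number of switches at $\hat\alpha$ is $\tau\hat\alpha$.

Let $\phi$ be the grid point nearest to $\hat\phi$, and let $\eta=\pi/(4N)$. Since $\sin2\phi\ge\eta$,

$$|\hat\alpha-\alpha|=|\sin(\hat\phi-\phi)\sin(\hat\phi+\phi)|\le2\eta\sin2\phi.$$

Hence $D(\hat\alpha\|\alpha)\le(\hat\alpha-\alpha)^2/(\alpha(1-\alpha))\le16\eta^2$, and the best grid point loses less than $0.03$ nats.

A Bernoulli likelihood with maximum $\mu$ is unimodal in $\phi$, so its grid average differs from its Jeffreys integral by at most $2\mu/N$. That integral is at least $\mu/(2\sqrt\tau)$ [Willems et al., 1995]. By (1), the grid average of $F$ is therefore within 20% of $Q$.

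*The algorithm.* At most $1+N/\sqrt n$ grid rates have $\beta>1$, that is, $\cos^2\phi_k<1/n$. Run `Fixed-Share` in full at these rates. This takes $O(n+\sqrt{nT})$ numbers.

For the other rates, divide time into blocks of $L=\lceil(T\ln T)^{1/3}\rceil$ rounds. At the end of each block, delete every old part that is at most a fraction $1/(4T)$ of its expert's weight. Store the rows of the last complete block and of the current block. For each rate, store the last complete block's $L$ values $S_t$, and its surviving old parts with their indices.

When a block or the data end, handle the rates one at a time: rebuild the weight vector and run (2) through the new rows. This takes $O(nL)$ operations per rate and $O(n+L)$ reusable working space.

*Accuracy.* The recursion (2) is linear with nonnegative coefficients. The deletions therefore reduce $S_T$ by a factor no smaller than $(1-1/(4T))^T\ge3/4$.

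All updates can be performed without subtraction; when $\beta>1$, use prefix and suffix sums over the experts. So floating-point numbers of $O(\log nT)$ bits keep the total relative rounding error below 1%. The errors from the grid, the deletions and the rounding add up to less than one nat for each task.

*Memory.* At the $k$-th rate, $\beta\ge\alpha_k\ge(k-\frac12)^2/N^2$. Apply Lemma 1 with $\epsilon=1/(8T)$, which allows for rounding. The total number of survivors is at most

$$n\sum_{k\ge1}\min\Big\{1,\frac{CT\ln T}{k^2L}\Big\}\le Cn\sqrt{\frac{T\ln T}{L}}\le CnL.$$

The rows take $2nL$ numbers, and the values $S_t$ take $NL$. Finally, $\sqrt{nT}\le nT^{1/3}+T^{2/3}$. The total is $O((n+\sqrt T)L)$ numbers.

*Prediction.* For the remark after the theorem, predict with the pruned weights, summed over the grid and normalised. Deletions only lower the normaliser. The product of the predicted probabilities is therefore at least the grid average of the computed values $S_T$, and the regret is at most $\ln N+O(1)$. ☐

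**Readout Lemma (Lemma 2)** Let $\alpha^\circ=(s_0+s_1)/(2\tau)$. Since $D(p\|p')\ge(p-p')^2/(2\max\{p,p'\})$, condition 3 gives $\tau D(s_q/\tau\|\alpha^\circ)\ge25$ for $q=0,1$. As $e^{-25}<A^{-3}$, we have $f_1\le A^{-3}\mu_1$ to the left of $\alpha^\circ$, and $f_0\le A^{-3}\mu_0$ to its right.

By (1), $F$ increases up to $s_-/\tau$ and decreases beyond $s_+/\tau$. Its maxima on both sides of $\alpha^\circ$ are thus attained in $I$. Conditions 1 and 2 now give

$$\frac{\mu_1}5\le\max_{\alpha\le\alpha^\circ}F\le5\mu_1,\qquad\frac{c_1\mu_1}5\le\max_{\alpha\ge\alpha^\circ}F\le5c_1\mu_1.$$

If $c_1=A$, every correct rate exceeds $\alpha^\circ$, and $F^*\ge200\mu_1$. If $c_1=1/A$, every correct rate is below $\alpha^\circ$, and $F^*\le5\mu_1$. Since $40>e^2$, this settles the first two tasks.

For the third, consider a Bernoulli likelihood with $s\in[s_-,s_+]$. By Stirling's formula, its Jeffreys integral is $(1+o(1))\sqrt{2/(\pi\tau)}$ times its maximum. By Chebyshev's inequality for the $\mathrm{Beta}(s+\frac12,\tau-s+\frac12)$ distribution, a fraction $1-o(1)$ of this integral comes from $I$. Both estimates are uniform as $s_-\to\infty$.

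Both $F$ and $\sum_qc_qf_q$ are nonnegative combinations of such likelihoods. So $Q\sqrt{\pi\tau/2}$ is within a factor $4+o(1)$ of $\sum_qc_q\mu_q$. It is at least $200\mu_1$ if $c_1=A$, and at most $5\mu_1$ otherwise. ☐

**Sweep Lemma (Lemma 3)** After $t$ moves, let $y_t$ be the weight of the active driver and $R_t$ the total weight of the registers. For $t$ in stage $k$, put $g_t=\lambda e^{-\Delta k/\ell}\le3$. Let $w_t=g_1\cdots g_t$, so that $w_{k\ell}=W_k$. Let $d_j(t)=d_{jk}$ if $t=k\ell$, and $d_j(t)=0$ if $\ell\nmid t$.

Substitute $u=\lambda\kappa^2/H$ and $\gamma=1/\kappa$ in (3) and (4). The target driver always has weight zero before the move. We obtain

$$g_ty_{t-1}\le y_t\le g_ty_{t-1}+C\kappa R_{t-1},\tag{6}$$

$$d_j(t)g_ty_{t-1}\le V_t(j)-V_{t-1}(j)\le d_j(t)y_t+\frac CH\big(\kappa y_{t-1}+\kappa^2R_{t-1}\big).\tag{7}$$

This is immediate for moves without a deposit. In a direct deposit there are no keepers, the driver's leak is at most $uHA\,R_{t-1}$, and a register's leak is at most $uA^2R_{t-1}$. In a buffered deposit the target register is empty and receives exactly $y_t$. The left-hand inequalities prove the lower bound of the lemma.

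*The shape of $w$.* The sequence $\ln w_t$ is concave, and its slope drops by $\Delta/\ell$ between stages. So $w_t$ attains its maximum $E$ at a multiple $t^*$ of $\ell$. Put $z_t=|t-t^*|/\ell$ and $\Lambda_t=\ell/(1+z_t)$.

In the $i$-th stage away from $t^*$, the slope has absolute value at least $\Delta(i-1)/\ell$. Hence $w_t\le Ee^{-z_t^2}$ when $z_t\ge2$, and

$$\sum_kW_k\le CE,\qquad\sum_tw_t\le C\ell E.\tag{8}$$

We also have

$$\sum_{r\text{ between }t\text{ and }t^*}\frac1{w_r}\le\frac{C\Lambda_t}{w_t}.\tag{9}$$

For $z_t<2$ this follows by counting terms. For $z_t\ge2$, concavity gives $w_r\ge w_te^{z_t|r-t|/\ell}$, and we sum a geometric series, using $z_t\le\ell$.

*Feedback into the driver.* Let $\nu_t=\kappa+1$ if $\ell\mid t$, and $\nu_t=\kappa$ otherwise. Since $\kappa\ell\le1$, a harmonic sum gives

$$\kappa\sum_t\nu_t\Lambda_t\le C\kappa\ell\ln\ell=C\delta.\tag{10}$$

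Sum (7) over $j$, using $\sum_jd_{jk}\le A$ and $(1+C\kappa^2)^{K\ell}\le C$. This yields $R_t\le C\sum_{q\le t}\nu_qy_q$. Dividing (6) by $w_t$ and iterating,

$$\frac{y_t}{w_t}\le1+C\kappa\sum_{q<t}\nu_qy_q\sum_{r=q+1}^t\frac1{w_r}.$$

Define $P=\sum_{q\le t^*}\nu_q\Lambda_qy_q/w_q$ and $U=\sum_q\nu_qy_q$. Splitting the inner sum at $t^*$ and applying (9), we find

$$y_t\le(1+C\kappa P)\,w_t+C\kappa\Lambda_tU\cdot\mathbf 1\{t>t^*\}.\tag{11}$$

Inserting (11) into the definition of $P$ and using (10) gives $\kappa P\le C\delta(1+C\kappa P)$. So $\kappa P\le C\delta$ when $\delta$ is small. Inserting (11) into the definition of $U$ and using (8) and (10) gives $U\le CE+C\delta U$, so $U\le CE$. We conclude that

$$R_t\le CE,\qquad0\le y_t-w_t\le C\delta w_t+C\kappa\Lambda_tE.$$

*The registers.* Put $\varepsilon_k=y_{k\ell}-W_k$. By (8) and (10), $\sum_k\varepsilon_k\le C\delta E$, and

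$$\sum_t(\kappa y_t+\kappa^2R_t)\le C(\kappa\ell+\delta+\kappa^2\ell^2)E\le C\delta E.$$

Summing (7) over $t$ gives the upper bound. ☐

**Storage Lemma (Lemma 4)** We use two facts throughout: $nu_0\le\ell^2/T\le1$, and $\sum_kc_{jk}W_k\ge E/A$. By the second, an additive error that is a small enough multiple of $E$ is a small relative error.

*Case $n\le\tilde T^{1/4}$.* Here $M(n,T)=\tilde T^{1/4}$. Use the direct sweep, with $n-2\ge n/3$ recorders. Then $\delta^2\le\ell^4/\tilde T\le c^4$. By Lemma 3, $HV(j)$ exceeds $\sum_kc_{jk}W_k$ by an amount between 0 and $C\delta E$. For small $c$, the claim holds with $\theta=1/H$.

*Case $n>\tilde T^{1/4}$.* Here $M(n,T)\le(n\tilde T)^{1/5}<n$. Use the buffered sweep, and let the remaining $n-K-3\ge n/3$ experts be the recorders. Then $\delta^2\le\ell^5/(n\tilde T)\le c^5$. By Lemma 3, the register weights $V^\circ(k)$ after the sweep satisfy

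$$V^\circ(k)\ge W_k,\qquad\sum_k\big(V^\circ(k)-W_k\big)\le C\delta E.$$

Now make one more move for each $k=0,\ldots,K$. Its source is register $k$, its keepers are the registers above $k$, and its targets are the recorders, with coefficients $c_{jk}$.

Let $Y$ be the maximum, over this copying phase, of the total register weight plus the largest recorder weight. By (4) and $nu_0\le1$, the keepers together gain at most $C\kappa Y$ per move. By (3), the leak into each recorder is at most $C(\kappa+nu_0)Y$ per move. Put

$$\rho=(K+1)(\kappa+nu_0)\le\delta+\ell^3/T\le\delta+c^3.$$

Recorder weights only increase, and their final values satisfy

$$0\le V(j)-\lambda\sum_kc_{jk}V^\circ(k)\le C\rho Y.$$

The total register weight never exceeds $CE+C\rho Y$. Hence $Y\le CE+C\rho Y$, which gives $Y\le CE$ for small $c$. It follows that

$$0\le V(j)-\lambda\sum_kc_{jk}W_k\le C(\delta+\rho)E.$$

As $\lambda\in[\frac12,3]$, the claim holds with $\theta=1$.

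In both cases the last move involves only the coefficients $c_{jK}=1$. ☐

**Lower Bound (Theorem 1(b))** Take as prefix the rows $p_1,\ldots,p_t$ of the $t$ moves from Lemma 4. They encode at least $nK/6=\Omega(n\,M(n,T))$ bits. Their nonzero entries lie between $(nT)^{-C}$ and $(nT)^C$, so they can be scaled and rounded to the required format. For large $T$ we have $t\le0.06m_0$, and $m_0/\tau$ is arbitrarily small.

To read $c_{ji}$ for odd $i$, append a row pinned to $j$ with entry $b_t(j)$, force $m$ switches, and fill up the horizon. We choose $m$ between $\lfloor m_0\rfloor-K\ell$ and $\lceil2m_0\rceil$.

Every path then has between $s_-=0.9m_0$ and $s_+=2.1m_0$ switches, and $\lambda\in[\frac12,3]$ on the interval $I$ of Lemma 2. Up to a known constant, $F$ is within a factor 4 of $\sum_kc_{jk}(1-\alpha)^\tau u^mW_k$ on $I$.

Let $\psi_k(m)$ denote the right-hand side of (5). For $s\in[s_-,s_+]$,

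$$0<\frac d{ds}\ln\lambda(s/\tau)=\frac1s+\frac1{\tau-s}\le\frac2{m_0}.\tag{12}$$

At the smallest allowed $m$, we have $\lambda\le1$ throughout the integral, so $\psi_i<0$. At the largest, $\lambda\ge2$, so $\psi_i\ge\ell\ln2-\Delta K>0$. By (12), increasing $m$ by one changes $\psi_i$ by at most $2\ell/m_0=2000/\ell$. We can therefore choose $m$ with $|\psi_i(m)|\le0.01$. This choice does not depend on the table.

Again by (12),

$$\psi_{k+1}-\psi_k\le2\ell^2/m_0-\Delta\le-\Delta/2.$$

So $h_{i-1}/h_i\in[0.9,1.1]$, and the other heights fall by a factor of at least $e^{\Delta/3}$ with each step away from this pair. The switch counts of terms $i-1$ and $i$ differ by $\ell$, and $\ell^2=1000m_0\ge200s_+$. Lemma 2 applies, with these two terms as its terms 0 and 1, and recovers $c_{ji}$. The index reduction completes the proof. ☐

**Unknown Horizon (Theorem 2)** Let $\ell=1$, $K=t$ and $\gamma=1$. Let $u_0=2^{-C_0t^2}/n$, for a large enough absolute constant $C_0$. Use two drivers and $n-2$ recorders.

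*Writing.* Initially one driver and all recorders have weight 1. In move $k=1,\ldots,t$, the active driver is the source and there are no keepers. The targets are the other driver, with coefficient $e^{-\Delta k}$, and each recorder $j$, with coefficient $c_{jk}e^{-\Delta k}$. Without leaks, recorder $j$ would end with weight $\sum_kc_{jk}W_k\ge1$.

For $\lambda\le e^{\Delta t}$, each move is a linear map of norm at most $2^{Ct}$ in the maximum norm, and its leak has norm at most $nu_02^{Ct}$. The final error is thus at most $nu_02^{Ct^2}$, which is below $0.01$ for large $C_0$. The first $t$ rows encode $(n-2)t/2$ bits. After scaling and rounding, their entries are floating-point numbers of $O(\log nt)$ bits.

*Making two copies.* To read $c_{ji}$ for odd $i$, first pin a row to $j$ with entry $b_t(j)$, which does not depend on the table. Let $m$ be the smallest integer that is at least $t$ and exceeds the constant of Lemma 2. Put $G=\lceil(e^\Delta-1)m\rceil=O(t)$.

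Append $G-1$ rows with two nonzero entries each. Expert $j$ has entry 1. The drivers take turns to have entry $1/v$, except that this entry is $v^{-3/2}$ in the first and last of these rows. Then append a row pinned to $j$ with entry 1. The value $v<1$ is chosen below.

In this stretch, a path with $s$ switches has weight $(u/v)^sv^{r/2}$, where $r$ counts its changes between $j$ and a driver within the $G-1$ rows. The two paths with $r=0$ contribute $1+(u/v)^G$. There are fewer than $2^G$ other paths. Since $s\le G$, each of them contributes at most $\sqrt v\,(1+(u/v)^G)$. So $Z$ is multiplied by $1+(u/v)^G$, with relative error at most $2^G\sqrt v$.

*Reading.* Force $m$ switches. Then fill up to a horizon for which $\lambda(m/\tau)$ is within 1% of $e^{\Delta(i-1/2)}$. Every path has between $s_-=m$ and $s_+=m+G+t$ switches.

For large $C_0$ such a horizon exists, and $s_+/\tau$ is so small that $\lambda(\alpha)$ is proportional to $\alpha$ on $I$ to within 1%. In particular $\lambda\le e^{\Delta t}$ on $I$. Moreover, $\ln\lambda(s/\tau)$ is within 1 of $\Delta(i-\frac12)$ for $s\in[m,m+t]$, and within 1 of $\Delta(i+\frac12)$ for $s\in[m+G,m+G+t]$.

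Provided that $2^G\sqrt v\le0.01$, the function $F$ is within a factor 4 on $I$ of a known multiple of

$$\sum_kc_{jk}(1-\alpha)^\tau u^mW_k+v^{-G}\sum_kc_{jk}(1-\alpha)^\tau u^{m+G}W_k.$$

By (5), the highest term is $k=i-1$ in the first sum and $k=i$ in the second. In each sum the heights fall by a factor of at least $e^{\Delta/3}$ with each step away from the highest. The two highest terms have switch counts $s_0=m+i-1$ and $s_1=m+G+i$. Their heights are equal if we define $v$ by

$$G\ln\frac v{u_0}=\int_{s_0}^{s_1}\ln\lambda(s/\tau)\,ds-\Delta i.$$

This gives $v\le e^{2\Delta t}u_0$, so $2^G\sqrt v\le0.01$ holds for large $C_0$. Finally, $(s_1-s_0)^2=(G+1)^2\ge200s_1$.

Lemma 2 now recovers $c_{ji}$, and the continuation does not depend on the table. By the index reduction, the algorithm uses at least $0.08\,(n-2)t/2=(n-2)t/25$ bits after round $t$. ☐
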